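# Is Top-k Sufficient for Efficient Ranking? Not for Linear Rankers with Noisy Labels, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-k learning to rank labels only the first $k$ positions of each training list, on the premise that they train a ranker as well as the full order does. We examine this premise for polynomial-time learning of linear rankers. The labels are corrupted, at a rate below $1/2$, by known random noise that depends only on the true order. In this model top-k labels always contain enough information, and full-order labels always permit efficient learning.

Nevertheless, assuming the polynomial hardness of Learning with Errors (LWE), truncation can make efficient learning impossible. For every list length $n\ge3$, there is noise of arbitrarily small rate under which no $k\le n-2$ suffices, even to learn the first position. For annotators who occasionally return a uniformly random order, we determine the exact depth required. For growing $n$, we also obtain a separation with noise that acts on rank positions alone. Finally, for statistical query learners we prove a constant worst-case gap in NDCG, with no hardness assumption.

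**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Learning to Rank, Top-k, Full-Order, Label Noise, Computational Hardness

## 1. INTRODUCTION

A learning to rank system fits a scoring function to queries whose documents have been ordered by annotators. Complete orders are costly, and users mostly read the first few results. Top-k learning to rank [16] therefore keeps only the first $k$ entries of each order.

Lan, Niu, Guo and Cheng [14] asked whether anything is lost in this way. They argued that nothing is, using experiments and upper bounds on $1-\mathrm{NDCG@}k$. They also suggested that truncation helps when labels are noisy. Their bounds, however, do not address whether a good ranker can be *computed* from noisy top-k labels whenever it can be computed from noisy full orders.

We study this question for linear rankers under the ranking version of random classification noise. The noise is known, depends only on the true order, and has rate below $1/2$. A learner is efficient if it reaches error $\varepsilon$, on every query distribution, in time polynomial in the size of a query and in $1/\varepsilon$. Our results are as follows.

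(1) Full-order ground-truth always permits efficient learning. So does top-k ground-truth, if its noise is unaffected by the true order below position $k$ (Theorem 1).

(2) Assuming LWE, a simple convexity condition on the noise rules out every efficient top-k learner, even one judged on the first position alone (Theorem 2). For each $n\ge3$, a single noise process of arbitrarily small rate meets this condition for all $k\le n-2$. Thus omitting just the order of the last two documents can be fatal (Corollary 1).

(3) Suppose the annotator sometimes lapses and returns a uniformly random order. Assuming LWE, top-k ground-truth permits efficient learning *if and only if* the lapse probability is determined by the true top $k$ (Corollary 2). The required depth is therefore set by the noise, however shallow the evaluation measure is.

(4) Assuming LWE, and letting $n$ grow, the separation persists for noise that only permutes rank positions (Theorem 3).

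(5) In these LWE results, the error that cannot be removed is inverse polynomial. For statistical query learners, the condition in (2) forces a constant error, with no assumption (Theorem 4).

The main difficulty is that the noise has prescribed probabilities. A reduction must reproduce them for each true order without knowing that order. We achieve this by filtering LWE samples through periodic patterns with a *random period*. One copy of the pattern stays sharp, and the others blur into the required noise.

Section 2 gives the model and earlier work. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. BACKGROUNDS

### 2.1 Learning to Rank with Noisy Ground-Truth

A query is a list $\mathbf x=(x_1,\dots,x_n)$ of documents in $\mathbb Z^d$, drawn from an unknown distribution. An unknown $w\in\mathbb Z^d$ gives them distinct scores $\langle w,x_i\rangle$. All coordinates have absolute value at most $2^b$. The *true order* $\pi(\mathbf x)$ lists the document indices by decreasing score. We write $\pi_{\le k}$ for the first $k$ entries of an order $\pi$.

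The annotator reports an order $y\sim H(\pi(\mathbf x),\cdot)$. The *channel* $H$ is a known stochastic matrix with rational entries, and its *noise rate* is
$$\eta=\max_\pi\,(1-H(\pi,\pi))<1/2 .$$
The top-k ground-truth is $y_{\le k}$, whose law given $\pi$ is denoted by $H_k(\pi,\cdot)$. Full-order ground-truth is the case $k=n-1$.

A learner receives independent labeled queries. It outputs a ranker $h$, which may be nonlinear and randomized. Define
$$\mathrm{err}_j(h)=P\big(h(\mathbf x)_{\le j}\ne\pi(\mathbf x)_{\le j}\big).$$
The learner *efficiently learns the top $j$* if, for every query distribution and every $w$, it reaches $\mathrm{err}_j\le\varepsilon$ with probability at least $2/3$, with training and prediction time $\mathrm{poly}(d,b,n,1/\varepsilon)$. Unless stated otherwise, $n$ and $H$ are fixed.

These errors control NDCG. With gain $2^{n-i}-1$ for true position $i$ and the logarithmic discount,
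$$\mathrm{err}_1(h)/11\le 1-E[\mathrm{NDCG@}j]\le \mathrm{err}_j(h). \tag{1}$$
Indeed, the ideal DCG is at most $2^n$, and summation by parts shows that misplacing the best document loses at least $2^{n-2}(1-1/\log_23)$.

For every ranker $h$, we also have
$$(1-2\eta)\,\mathrm{err}_j(h)\le P\big(y_{\le j}=\pi(\mathbf x)_{\le j}\big)-P\big(y_{\le j}=h(\mathbf x)_{\le j}\big)\le \mathrm{err}_j(h). \tag{2}$$
By Hoeffding's inequality, searching all $2^{O(bd)}$ weight vectors therefore reaches $\mathrm{err}_k\le\varepsilon$ from $O(bd/((1-2\eta)\varepsilon)^2)$ top-k labels. Any obstacle to learning is thus computational.

### 2.2 Top-k Learning to Rank

Niu et al. [16] introduced the top-k framework, and Xia et al. [19] studied the consistency of top-k losses. The statistical value of partial rankings has been analyzed for Plackett–Luce models [11] and their mixtures [20]. Fotakis et al. [9] gave efficient algorithms for linear label ranking from full orders, with bounded noise and Gaussian features. These works do not give a computational separation between top-k and full-order labels.

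### 2.3 Linear Functions under Label Noise

Blum et al. [1] learn halfspaces under random classification noise in polynomial time. Our algorithm combines known tools: inversion of the noise matrix [17], rescaling [7, 8], and boosting.

The closest lower bound is due to Diakonikolas, Ma, Ren and Tzamos [6]. They prove statistical query hardness of multiclass linear classification when one row of the noise matrix is a convex combination of the others. That cannot occur in ordinary classification at noise rates below $1/2$, but we show that truncation creates it. Theorem 4 follows their plan with a discrete construction. Theorems 2 and 3 apply to all polynomial-time algorithms.

Our reductions use the passage from LWE to Gaussians with hidden periodic structure [3, 10]. Mixing different periods appears in the hardness proof for Massart noise [4], which assumes subexponential hardness and only needs an upper bound on the flip probability. Here the probabilities must take prescribed values. Theorem 3 also borrows moment matching [5] and the use of one polynomial per interval [13].

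## 3. RANKING ALGORITHMS

### 3.1 Noise Removal in Full-Order and Top-k Settings

Call $H$ *k-local* if $H_k(\pi,\cdot)$ depends only on $\pi_{\le k}$. Every channel is $(n-1)$-local.

A k-local channel induces a square matrix $G=(1-\eta)I+\eta G'$ on top-k lists, with $G'$ stochastic. Then
$$G^{-1}=\frac1{1-\eta}\sum_{j\ge0}\Big(\frac{-\eta}{1-\eta}\Big)^jG'^{\,j}.$$
Draw $J\ge0$ with probability proportional to $(\eta/(1-\eta))^J$. Pass the observed list $J$ times through $G'$ to obtain $y'$. For every bounded $\psi$,
$$E\Big[\frac{(-1)^J}{1-2\eta}\,\psi(\mathbf x,y')\Big]=E\big[\psi(\mathbf x,\pi(\mathbf x)_{\le k})\big]. \tag{3}$$
Hence expectations under noise-free top-k labels can be estimated to any inverse polynomial accuracy.

### 3.2 The Learning Algorithm

In both training and prediction, add to each document an independent uniform vector in $[-\varsigma,\varsigma]^d$, where $\varsigma=2^{-b}/(4d)$. This preserves the true order.

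Choose uniformly a pair of true positions $i<j$ with $i\le k$. Let $V$ be the perturbed document at position $i$ minus the one at position $j$. Then $\langle w,V\rangle>0$. By Eq.(3), we can estimate expectations of bounded functions of $V$, each from fresh examples. Write $E_\omega$ for expectation under the law of $V$ reweighted by $\omega$.

> **Alg.1: Learning under a k-Local Channel**
>
> Set $\theta=1/(20d)$, $\varepsilon'=\varepsilon/n^2$ and $F=0$. Repeat:
>
> 1. Put $\omega=1/(1+e^F)$. Estimate $E\omega(V)$ within $\varepsilon'/8$, and stop if the estimate is below $3\varepsilon'/8$.
> 2. Set $A=I$. With $U=AV/|AV|$, compute estimates $\hat m$ of $E_\omega U$ and $\hat\Sigma$ of $E_\omega UU^T$, each within $\theta/4$ in norm.
> 3. While $|\hat m|<\theta$, take a unit eigenvector $p$ of $\hat\Sigma$ with least eigenvalue, replace $A$ by $(I+pp^T)A$, and recompute both estimates.
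> 4. Put $f(v)=\langle\hat m,Av\rangle/(|\hat m||Av|)$, and add $(\theta\varepsilon'/2)f$ to $F$.
>
> **Output:** let $x_i$ beat $x_j$ if $F(x_i-x_j)>0$, and sort by number of wins.

Throughout the paper, real numbers are handled to polynomially many bits.

**THEOREM 1.** *Let $H$ be k-local with noise rate $\eta<1/2$. Suppose $G'$ can be sampled in polynomial time, which is automatic for fixed $n$. Then Alg.1 reaches $\mathrm{err}_k\le\varepsilon$ from top-k ground-truth, with probability at least $2/3$, in time $\mathrm{poly}(d,b,n,1/\varepsilon,1/(1-2\eta))$.*

PROOF. We bound the number of steps when all estimates are accurate. A union bound then covers the estimates.

First consider Step 3. The unit vector $w'$ in the direction of $A^{-T}w$ satisfies $0\le\langle w',U\rangle\le1$. If $|\hat m|<\theta$, then
$$E_\omega\langle w',U\rangle^2\le E_\omega\langle w',U\rangle\le5\theta/4,$$
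and so $E_\omega\langle p,U\rangle^2\le2\theta$. The update doubles $\det A$. It raises $E_\omega\ln|AV|$ by $\frac12E_\omega\ln(1+3\langle p,U\rangle^2)\le3\theta$. Therefore
$$\Psi=\ln\det A-d\,E_\omega\ln|AV|$$
rises by at least $\ln2-3/20>1/2$.

Initially $\Psi\ge-O(d(b+\ln d))$. For an upper bound, let $v_1$ be a top right singular vector of $A$. Then $\det A\le\|A\|^d$ and $|AV|\ge\|A\||\langle v_1,V\rangle|$. Because of the perturbation and $E\omega\ge\varepsilon'/4$, the weighted density of $\langle v_1,V\rangle$ is at most $M=2\sqrt d/(\varsigma\varepsilon')$. This gives $\Psi\le d(1+\ln 2M)$, so Step 3 ends after polynomially many updates.

Next consider Step 4. We have $|f|\le1$ and $E_\omega f\ge\theta/2$, so $E[\omega f]\ge\theta\varepsilon'/8$. The logistic loss has second derivative at most $1/4$. Hence each round lowers $E\ln(1+e^{-F(V)})$ by at least $(\theta\varepsilon')^2/32$, and there are polynomially many rounds.

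At termination, $P(F(V)\le0)\le2E\omega\le\varepsilon'$. Since $F$ is odd, with probability at least $1-\varepsilon$ every comparison involving a true top-k document is correct. The output then has the correct top $k$. □

## 4. THEORETICAL ANALYSIS

We now show what can go wrong when the noise depends on the unlabeled positions.

### 4.1 Problem Formalization

Call $H$ *ambiguous at depth $k$* if there are an order $\pi$ and a distribution $\mu$ on orders such that
$$H_k(\pi,\cdot)=\sum_\sigma\mu(\sigma)H_k(\sigma,\cdot),\qquad \mu\{\sigma:\sigma_1\ne\pi_1\}>0. \tag{4}$$
Write $\sigma^1,\dots,\sigma^R$ for the support of $\mu$, and $\mu_1,\dots,\mu_R$ for the corresponding weights.

**LWE assumption.** Fix any constant $c\ge3$, and let $q$ be the least prime above $\lambda^c$. Let $s$ be uniform in $\{\pm1\}^\lambda$. An LWE sample is a pair $(a,a_0)$, where $a$ is uniform in $\mathbb Z_q^\lambda$, $a_0=\langle a,s\rangle+e\bmod q$, and $e$ is a discrete Gaussian of parameter $\lambda$. We assume that no polynomial-size circuit family distinguishes such samples from uniform ones with advantage $1/2$ for all large $\lambda$.

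This is the binary-secret form of Regev's assumption [18]. It follows from the usual form with polynomial modulus [2, 15].

Below, $\varphi$ is the standard Gaussian density on $\mathbb R^\lambda$, and $z=\langle s,\xi\rangle$. If $\xi\sim\varphi$ and $T\le1/\lambda$, the density of $z\bmod T$ lies between $1/(2T)$ and $2/T$. Implied constants do not depend on $\lambda$.

### 4.2 Theoretical Results

#### 4.2.1 Periodic Filters

The first lemma lets us shape the distribution of $z$ without knowing $s$.

**LEMMA 1.** *Let $1/\mathrm{poly}(\lambda)\le T\le1/\lambda$. Let $f:\mathbb R\to[0,1]$ be a $T$-periodic step function with $O(1)$ jumps per period and mean $\bar f$. There is an efficient procedure that reads one sample and either rejects or outputs $\xi\in\mathbb R^\lambda$. Its output sub-density is within $O(\lambda^2/q)$ in $L^1$ of*

*(1) $\varphi(\xi)f(z)$, for an LWE sample;*

*(2) $\varphi(\xi)\bar f$, for a uniform sample.*

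PROOF. Let $\bar a=(a+a')/q$ with $a'$ uniform in $[0,1)^\lambda$, so that $\bar a$ is uniform in $[0,1)^\lambda$. Draw $\xi\in T(\bar a+\mathbb Z^\lambda)$ with probability proportional to $\varphi(\xi)$. Accept with probability $f(Ta_0/q)$.

Before the acceptance step, $\xi$ has density
$$\varphi(\xi)\Big/\Big(T^\lambda\sum_{v\in\mathbb Z^\lambda}\varphi(\xi+Tv)\Big).$$
By Poisson summation, the denominator is $1+O(\lambda e^{-2\pi^2/T^2})$. So $\xi$ is Gaussian up to exponentially small error.

For an LWE sample,
$$z/T\equiv\big(a_0-e+\langle s,a'\rangle\big)/q\pmod 1 .$$
Except with exponentially small probability, $|e|\le\lambda^2$. In that case $f(Ta_0/q)=f(z)$ unless $z$ is within $2T\lambda^2/q$ of a jump, which has probability $O(\lambda^2/q)$.

For a uniform sample, $a_0$ is independent of $\xi$, and the acceptance probability is $\bar f+O(1/q)$. □

We will choose a label and a filter at random, repeating both choices until acceptance. Conditioning on acceptance divides the error by the acceptance probability. The next lemma turns such a simulation into an attack on LWE.

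**LEMMA 2.** *Suppose each secret $s$ defines a ranking instance in which no document index is truly first with probability above $1-\Delta$. Suppose an efficient simulator produces labeled queries, each within total variation $\beta$ of*

*(1) an example of that instance, when given LWE samples;*

*(2) a query with an independent label, when given uniform samples.*

*Let $\varepsilon=(1-2\eta)\Delta/2$, and let $d,b,n,1/\varepsilon$ be polynomial in $\lambda$. If an efficient learner reaches $\mathrm{err}_1\le\varepsilon$ from $N$ examples, and $\beta(N+\lambda/\varepsilon^2)\to0$, then the LWE assumption fails.*

PROOF. Train on $N$ simulated examples, enforcing the learner's time bound. Use $\lceil\lambda/\varepsilon^2\rceil$ further examples to estimate
$$P(h(\mathbf x)_1=y_1)-\max_iP(y_1=i)$$
within $\varepsilon/3$. Replacing all simulated examples by ideal ones changes probabilities by $o(1)$.

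With independent labels, the displayed quantity is at most zero. With LWE samples and a successful learner, apply Eq.(2) to $h$ and to each constant ranker. The quantity is then at least $(1-2\eta)\Delta-\varepsilon=\varepsilon$. Comparing the estimate with $\varepsilon/2$ gives advantage $2/3-o(1)$. □

#### 4.2.2 Ambiguous Channels: Hardness for All Efficient Learners

**THEOREM 2.** *Assume LWE. If a fixed channel with noise rate below $1/2$ is ambiguous at depth $k$, then no learner efficiently learns the top 1 from top-k ground-truth.*

PROOF. Let $\pi$ and $\mu$ satisfy Eq.(4). Set $\delta=\lambda^{-m}$, where the integer $m\ge3$ is chosen at the end.

*The scores.* Let $L_i$ be the polynomial of degree below $R$ for which $-L_i(r)$ is the position of document $i$ in $\sigma^r$, for $r=1,\dots,R$. Let $c_i$ be its position in $\pi$. Define
$$P_i(v)=L_i(v)-c_i\prod_{r=1}^R(v-r)^2. \tag{5}$$
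There is a constant $0<c_0<1/4$ such that these scores induce $\sigma^r$ when $|v-r|\le2c_0$. They induce $\pi$ when $|v|$ is large.

Round $\xi/\delta^2$ to $\zeta\in\mathbb Z^\lambda$, so that $\delta\langle s,\zeta\rangle=z/\delta+o(1)$. The feature vector of document $i$ has $n$ blocks. Block $i$ contains all monomials in $\zeta$ of degree at most $2R$, and the other blocks are zero. These features do not depend on $s$.

After clearing denominators, the scores $P_i(\delta\langle s,\zeta\rangle)$ come from one integer weight vector. For large $\lambda$, the true order is
$$\sigma^r\ \text{ if } z\in I_r:=[(r-c_0)\delta,(r+c_0)\delta],\qquad \pi\ \text{ if } |z|\ge1/(4\lambda). \tag{6}$$

We discard the event $\|\xi\|_\infty>\lambda$, which has exponentially small probability in all distributions below. Then $b=O(m\log\lambda)\le\lambda$. The dimension $d$ is a polynomial in $\lambda$ that does not depend on $m$.

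*The simulator.* Draw $r$ with probability $\mu_r$, a label from $H_k(\sigma^r,\cdot)$, and a period $T$ uniformly from $[1/(2\lambda),1/\lambda]$. Apply Lemma 1 to the indicator of $I_r+T\mathbb Z$.

Let $\ell=2c_0\delta$ be the length of each $I_r$. The acceptance probability is $\Theta(\ell\lambda)$. For uniform samples the label is independent of $\xi$, up to the error in Lemma 1.

For LWE samples, up to the same error, the pair $(\xi,r)$ has sub-density
$$\mu_r\varphi(\xi)\big(\mathbf 1_{I_r}(z)+B_r(z)\big),\qquad B_r(z)=\sum_{K\in\mathbb Z\setminus\{0\}}P_T(z-KT\in I_r).$$

*Blurring.* The $K$-th term of $B_r$ is the convolution of $\mathbf 1_{I_r}$ with a uniform density on an interval of length $|K|/(2\lambda)$. Replacing $r$ by $1$ shifts it by at most $R\delta$. This changes it by at most $4R\ell\delta\lambda/|K|$ in $L^1(\mathbb R)$.

The term is supported in $|z|\ge|K|/(4\lambda)$, where the Gaussian density of $z$ is at most $e^{-K^2/(32\lambda^3)}$. Summing over $K$ gives
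$$\int\varphi(\xi)\,|B_r(z)-B_1(z)|\,d\xi=O(\ell\delta\lambda\log\lambda).$$
The simulator is therefore within total variation
$$\beta=O\big(\delta\log\lambda+\lambda/(q\delta)\big)$$
of the ideal distribution with density proportional to $\mu_r\varphi(\xi)(\mathbf 1_{I_r}(z)+B_1(z))$.

*The ideal distribution is a valid instance.* If $z\in I_r$, the label has law $H_k(\sigma^r,\cdot)$. Outside these intervals, $|z|\ge1/(4\lambda)$ and $r$ is independent of $\xi$. By Eq.(4), the label then has law $H_k(\pi,\cdot)$. In both cases, Eq.(6) shows that this is exactly the law prescribed by the channel.

Each $I_r$ has probability $\Theta\big((\ell/\sqrt\lambda)/(\ell\lambda)\big)=\Theta(\lambda^{-3/2})$. Some $\sigma^r$ starts with a different document from $\pi$. So Lemma 2 applies with $\Delta=\Theta(\lambda^{-3/2})$, independently of $m$.

*Parameters.* For an efficient learner, $N+\lambda/\varepsilon^2\le\lambda^C$ for some integer $C\ge5$ that does not depend on $m$. Choose $m=C+1$ and $c=2m+2$. Then $\beta\lambda^C\to0$, and Lemma 2 contradicts the assumption. □

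#### 4.2.3 Position Noise: Hardness for Long Lists

A general channel may depend on the order in which the documents were displayed. We next show that the separation does not need this dependence.

Let $n=k(t+1)$ with $t\ge2$, and divide the true order into $t+1$ pages of $k$ positions. With probability $\eta$, the *page-swap channel* exchanges the first page with one chosen uniformly from the third through the last. For $k=1$, it swaps the best document with a random document ranked third or lower.

**THEOREM 3.** *Fix $k\ge1$ and a rational $0<\eta<1/2$, and let $n$ grow. Under the page-swap channel, the whole order is efficiently learnable from full-order ground-truth. Assuming LWE, not even the top 1 is efficiently learnable from top-k ground-truth.*

PROOF. The first statement follows from Theorem 1. For the second, suppose a learner runs in time $(dbn/\varepsilon)^C$ for an integer $C\ge1$. Put $u=20C$.

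*A pattern with matching moments.* For every small $\alpha>0$, we construct a union $E\subset(0,1)$ of $u$ intervals such that
$$\int_0^1v^j\big(\mathbf 1_E(v)-\alpha\big)\,dv=0\qquad(0\le j<u). \tag{7}$$
Center the intervals at the $u$ Gauss–Legendre nodes of $[0,1]$, with lengths $\alpha\ell_1,\dots,\alpha\ell_u$. After division by $\alpha$, Eq.(7) is polynomial in $\alpha$ and the $\ell_j$. At $\alpha=0$ it is a nonsingular Vandermonde system, solved by the positive quadrature weights.

The implicit function theorem gives a locally unique solution for small $\alpha$. By uniqueness, $E$ is symmetric about $1/2$. Its endpoints are $(1\pm\rho_j)/2$ for $j=1,\dots,u$, where $0<\rho_j<\rho<1$ and $\rho$ does not depend on $\alpha$.

Choose an integer $M$ with $\rho^{2M}<(1-\rho^2)^u$, and set
$$S(v)=-(2v-1)^{2M}\prod_{j=1}^u\big((2v-1)^2-\rho_j^2\big).$$
Its degree $D=2M+2u$ does not depend on $\alpha$. Apart from its roots, $S$ is positive on $E$ and negative elsewhere.

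For $|2v-1|\le\rho$ we have $|S(v)|\le\rho^{2M}<-S(0)$. Beyond that range, $S$ strictly decreases with $|2v-1|$. Hence
$$S>S(0)\ \text{ on }(0,1),\qquad S<S(0)<0\ \text{ outside }[0,1]. \tag{8}$$

*The instance.* Set
$$m=D+10,\qquad\delta=\lambda^{-m},\qquad t=2\lambda/\delta,\qquad\alpha=\frac{\eta}{(1-\eta)(t-1)}.$$
Let $\xi\sim\varphi$, and put $v_i=(z+\lambda)/\delta-(i-1)$. The $t$ cells $\{0\le v_i<1\}$ partition the range $-\lambda\le z<\lambda$.

Split the documents into groups $0,\dots,t$ of $k$ consecutive indices. Give group $0$ the score $0$ and group $i\ge1$ the score $S(v_i)$. Break ties by index.

To realize these scores linearly, round $\xi$ and the $\rho_j$ to $\lambda$ binary places and use monomial blocks as in Theorem 2. Clear denominators, multiply by $n$, and subtract the document index. Then $d=O(n\lambda^D)$ and $b=O(\lambda)$. We ignore three events of exponentially small probability: $\|\xi\|_\infty>\lambda$, $|z|\ge\lambda$, and rounding changing the first two groups.

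By Eq.(8), the first two groups in cell $i$ are $0$ and $i$. Group $i$ is first exactly when $v_i\in E$. We may therefore take $\Delta=\alpha/3$.

The top-k label names one group. It names group $0$ with probability
$$p_0(z)=(1-\eta)\,\mathbf 1\{v_1\bmod1\notin E\}.$$
Outside its own cell, group $i\ge1$ is named with probability $\eta/(t-1)=(1-\eta)\alpha$. So its probability is
$$p_i(z)=(1-\eta)\big(\alpha+g_i(z)\big),\qquad g_i(z)=\big(\mathbf 1_E(v_i)-\alpha\big)\mathbf 1\{0\le v_i<1\}.$$

*The simulator.* Choose the label $i$ uniformly from $\{0,\dots,t\}$. If $i=0$, apply Lemma 1 to the $\delta$-periodic function $p_0$. Otherwise draw $\lambda T$ from a fixed $C^u$ density supported in $[1/2,1]$, and apply Lemma 1 to
$$f_T(z)=(1-\eta)\Big(\alpha+\sum_{K\in\mathbb Z}g_i(z-KT)\Big).$$
The translates have disjoint supports, so $0\le f_T\le1$.

For $K\ne0$, the density $\psi_K$ of $KT$ has $u$-th derivative $O((\lambda/|K|)^{u+1})$. The function $g_i$ is bounded by $1$ and is supported on an interval of length $\delta$. By Eq.(7), it is orthogonal to polynomials of degree below $u$. Taylor's theorem gives
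$$|E_T\,g_i(z-KT)|=\Big|\int g_i(v)\psi_K(z-v)\,dv\Big|=O\big((\lambda\delta/|K|)^{u+1}\big).$$
Summing over $K$ shows that $E_Tf_T=p_i+O((\lambda\delta)^{u+1})$, uniformly in $z$.

The acceptance probability is $\Theta(1/t)$. Both simulation conditions of Lemma 2 therefore hold with
$$\beta=O\big(t(\lambda\delta)^{u+1}+t\lambda^2/q\big)=O\big(\lambda^{2-(m-1)u}+\lambda^{m+3-c}\big).$$

Finally, $dbn/\varepsilon=O(\lambda^{3m+D+4})$, so $N+\lambda/\varepsilon^2=O(\lambda^{4mC})$. Since $(m-1)u\ge18mC$, a large enough constant $c$ gives $\beta(N+\lambda/\varepsilon^2)\to0$. Lemma 2 completes the proof. □

#### 4.2.4 Statistical Queries: A Constant Gap

A *statistical query* (SQ) learner [12] sees the data only through expectations of functions $\psi(\mathbf x,y_{\le k})\in[-1,1]$, each answered within a tolerance. Alg.1 is such a learner, with inverse polynomial tolerance.

**THEOREM 4.** *Let a fixed channel satisfy Eq.(4), and put $\Delta_\mu=1-\max_i\mu\{\sigma_1=i\}$. For a sequence of dimensions $d\to\infty$, with $b=\mathrm{polylog}\,d$, the following holds. Every SQ learner that uses top-k ground-truth and makes at most $d^{\sqrt{\log d}}$ queries of tolerance at least $d^{-\sqrt{\log d}}$ has $E[\mathrm{err}_1]\ge\Delta_\mu-o(1)$ on some instance.*

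PROOF. In this proof, $q$ is a prime of order $2^{\lambda/4}$. Let $s_0,\dots,s_\lambda$ be independent uniform integers in $(-q/2,q/2)$. For $\xi\in\{0,1\}^\lambda$, put $z=s_0+\sum_js_j\xi_j$.

Call $\{qK+1,\dots,qK+R\}$ the $K$-th *window*. Give $\xi$ weight $\mu_r$ if $z=qK+r$ lies in a window, and weight zero otherwise. Normalizing these weights gives the query distribution.

Let $L=\lceil\sqrt\lambda\log\lambda\rceil$. The true order at $z=qK+r$ is to be $\sigma^r$ if $|K|\le L$, and $\pi$ otherwise. To realize this, interpolate as in Eq.(5) at the $R(2L+1)$ central points. Multiply the product term by a large integer, so that it dominates at all other possible values of $z$.

Multilinear monomial features then give $b=\mathrm{poly}(\lambda)$ and $2^L\le d\le\lambda^{O(L)}$. In particular, $d^{\sqrt{\log d}}=2^{o(\lambda)}$.

*Claim.* Let $F:\mathbb Z\to[0,1]$ be supported on the windows, with the same sum $\kappa\le1$ on each. For fixed $\psi:\{0,1\}^\lambda\to[-1,1]$ and uniform $\xi$,
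$$E_s\Big(E_\xi\big[\psi(\xi)(qF(z)-\kappa)\big]\Big)^2=O(1/q). \tag{9}$$

Expand the square over pairs $\xi,\xi'$. Pairs at Hamming distance at most one contribute $O(\lambda q^22^{-\lambda})=O(1/q)$. For any other pair we may assume $\xi_j=1$ and $\xi'_j=0$.

As $s_j$ varies, $z'$ stays fixed and $z$ runs over $q$ consecutive integers. The average of $qF(z)-\kappa$ is zero unless this range splits a window, and it is always at most $1$ in absolute value. Splitting requires $z-s_j$ to lie in one of at most $R$ residue classes modulo $q$.

The residues of $z-s_j$ and $z'$ are independent and uniform. Also, $|qF(z')-\kappa|\le1+q\,\mathbf 1\{z'\text{ lies in a window}\}$. The pair therefore contributes at most $R(1+R)/q$, which proves the claim.

For each label $y$, let $F_y(qK+r)$ be $\mu_r$ times the probability of $y$ at that point. By Eq.(4), every window has sum $H_k(\pi,y)$. Consider the reference distribution in which $\xi$ is uniform and the label is drawn independently from $H_k(\pi,\cdot)$.

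Apply Eq.(9) and Chebyshev's inequality to a fixed statistical query and to the normalizing constant. With probability $1-O(q^{-1/2})$ over $s$, the true expectation is within $O(q^{-1/4})$ of the reference expectation.

Fix the learner's coins, and answer with reference expectations whenever they are valid. With probability $1-o(1)$ all of them are valid, and the output is a ranker $h$ that does not depend on $s$.

Now apply Eq.(9), for each $i$, to
$$F(qK+r)=\mu_r\mathbf 1\{\sigma^r_1=i\},\qquad\psi(\xi)=P(h(\mathbf x)_1=i\mid\xi).$$
With probability $1-o(1)$ over $s$, the ranker agrees with $\sigma^r_1$ on at most a fraction $1-\Delta_\mu+o(1)$ of the queries.

The true first document is $\sigma^r_1$ unless $|K|>L$. Averaging over $s_0$ bounds the expected mass of that event, with weights scaled by $q$, by $2P(|z-s_0|\ge q(L-1))$. This is $o(1)$ by Hoeffding's inequality. Hence the average error over $s$ is at least $\Delta_\mu-o(1)$. □

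### 4.3 Results Analysis

Together, the theorems show that under LWE no truncation is sufficient for every channel.

**COROLLARY 1.** *For every $n\ge3$ and rational $0<\eta<1/2$, there is a channel of noise rate $\eta$ with the following properties.*

*(1) The whole order is efficiently learnable from full-order ground-truth, by an SQ learner.*

*(2) Assuming LWE, the top 1 is not efficiently learnable from top-k ground-truth for any $k\le n-2$.*

*(3) For such $k$, SQ learners with polynomially many queries of inverse polynomial tolerance lose at least $\eta/11-o(1)$ in expected NDCG on some instances, at every cutoff.*

PROOF. Let $\pi=(1,2,\dots,n)$. Obtain $\sigma$ from it by exchanging the first two entries, and $\pi'$ by exchanging the last two. Let the channel report $\pi$ as $\sigma$ with probability $\eta$, and make no other errors. For $k\le n-2$,
$$H_k(\pi,\cdot)=(1-\eta)H_k(\pi',\cdot)+\eta H_k(\sigma,\cdot).$$
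Thus Eq.(4) holds with $\Delta_\mu=\eta$. Apply Theorems 1, 2 and 4 and Eq.(1). □

For a natural family of channels, we obtain the exact depth required. In a *lapse channel*, the annotator returns a uniformly random order with probability $\eta_\pi<1/2$, and the true order $\pi$ otherwise.

**COROLLARY 2.** *Fix a lapse channel and $1\le k\le n-1$. If $\eta_\pi$ is determined by $\pi_{\le k}$, the top $k$ is efficiently learnable from top-k ground-truth. Otherwise, assuming LWE, not even the top 1 is.*

PROOF. In the first case the channel is k-local, so Theorem 1 applies.

In the second case, take $\pi,\pi'$ with the same top $k$ and $\eta_\pi>\eta_{\pi'}$. Let $Q$ be the uniform distribution on top-k lists, and put $\gamma=(\eta_\pi-\eta_{\pi'})/(1-\eta_{\pi'})$. Then
$$H_k(\pi,\cdot)=(1-\gamma)H_k(\pi',\cdot)+\gamma Q .$$
Moreover, $Q$ is the mixture of all rows $H_k(\sigma,\cdot)$ with weights proportional to $1/(1-\eta_\sigma)$. Hence Eq.(4) holds, and Theorem 2 applies. □

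Under LWE, the depths therefore form a strict hierarchy: for each $k\le n-2$, some lapse channel is tractable at depth $k+1$ and intractable at depth $k$. For example, suppose lapses become strictly more likely as the displayed list contains more inversions. Then only the full order suffices.

These results do not conflict with the loss bounds of [14], which make no claim about running time. They identify a different use for the lower positions. Those positions tell the learner which noise acted on the top of the list, and this is what allows the noise to be removed.

## 5. CONCLUSION

We compared top-k and full-order ground-truth for linear rankers under known, order-dependent noise of rate below $1/2$.

(1) Top-k ground-truth always contains enough information, and full-order ground-truth always permits efficient learning.

(2) Assuming LWE, every proper truncation destroys efficient learnability for some channel of arbitrarily small noise rate. For lapse channels, the labels must go exactly as deep as the lapse probability depends.

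Two questions remain. We have not classified the channels that are neither k-local nor ambiguous at depth $k$. Also, the constant NDCG gap is proved only for SQ learners, and deriving it from LWE is open.

## 6. REFERENCES

[1] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

[2] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. In *STOC*, 2013.

[3] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

[4] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.

[5] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

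[6] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. In *ICML*, 2025.

[7] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114:101–114, 2008.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4):612–625, 2002.

[9] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Linear label ranking with bounded noise. In *NeurIPS*, 2022.

[10] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *FOCS*, 2022.

[11] B. Hajek, S. Oh, and J. Xu. Minimax-optimal inference from partial rankings. In *NIPS*, 2014.

[12] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.

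[13] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75(1):2–12, 2009.

[14] Y. Lan, S. Niu, J. Guo, and X. Cheng. Is top-k sufficient for ranking? In *CIKM*, 2013.

[15] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 14(13):1–17, 2018.

[16] S. Niu, J. Guo, Y. Lan, and X. Cheng. Top-k learning to rank: labeling, ranking and evaluation. In *SIGIR*, 2012.

[17] G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. In *CVPR*, 2017.

[18] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[19] F. Xia, T.-Y. Liu, and H. Li. Statistical consistency of top-k ranking. In *NIPS*, 2009.

[20] Z. Zhao and L. Xia. Learning mixtures of Plackett-Luce models from structured partial orders. In *NeurIPS*, 2019.
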